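# A Short Proof of the Regret Bound for Counterfactual Credit Guided Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization can be steered by multiplying its acquisition function by a weight. Counterfactual Credit Guided Bayesian Optimization (CCGBO), due to Wei et al. (2026), applies a decaying weight to a shifted upper confidence bound. Its main theorem states that this preserves the GP-UCB regret bound up to a factor that tends to one as the weighting vanishes. In this paper, we give a short proof with an explicit factor. The selected point dominates a convex combination of the optimum and one other point, and the coefficients of that other point are square-summable over time. Cauchy–Schwarz then finishes the argument. We also examine the stricter reading in which the GP-UCB bound keeps its exact constant. It holds at all large horizons, and at every horizon under a constant floor on the confidence parameter. A three-point example shows that it is false without some such condition.

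## 1 Introduction

Bayesian Optimization (BO) selects expensive evaluations with the help of a Gaussian Process (GP) surrogate. For the GP-UCB rule, Srinivas et al. (2010) bound the cumulative regret after $N$ rounds by a quantity $R_N=O(\sqrt{N\gamma_N\beta_N})$. CCGBO modifies this rule in two ways. It subtracts the minimum of the upper confidence bound (UCB), and it multiplies the result by a data-dependent weight in an interval $[A_t,B_t]$. The main theorem of Wei et al. (2026, Theorem 5.2) asserts that, on the usual confidence event,

$$
R_N^{\rm ccg}\le \rho_N R_N,\qquad \rho_N=\max_{1\le t\le N}B_t/A_t. \tag{1}
$$

It concludes that CCGBO has the GP-UCB rate, up to a constant that tends to one when the weighting is switched off or the credits become uniform.

However, the shift complicates the existing proof. That proof splits each round's regret into a standard term, a residual term and a shift term, and bounds each separately. It then applies the mean value theorem, sums a harmonic series and absorbs an $O(\log N)$ remainder. This establishes the rate, but leaves the constant untracked.

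We avoid the split. The subtracted minimum is the UCB at an actual point of the domain, so optimism applies there just as it does at the optimum. Dividing the selection inequality by $B_t$, instead of $A_t$, puts the two points in one convex combination. Our contributions are the following:

- **Short proof.** One convex combination and one sum of squares give a multiplicative bound for every horizon (Theorem 5.1). The only auxiliary fact is the classical variance bound that defines $R_N$, which we also prove.
- **Recovery of the original theorem.** We obtain the rate and both limits of the constant under the original hypotheses. We also give conditions under which (1) holds with the exact GP-UCB constant (Corollary 5.2).
- **Sharpness.** With that exact constant, (1) can fail for CCGBO itself. The same example shows that our factor has the correct order in the decay parameters (Theorem 5.3).

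## 2 Related Works

**Regret of Optimistic Rules.** *(1) Exact maximization.* Srinivas et al. (2010), following Dani et al. (2008), combine optimism, a log-determinant bound and Cauchy–Schwarz. We use their scheme, and Lemma A.1 is theirs. *(2) Inexact maximization.* Kim et al. (2025) allow a nonnegative acquisition function to be maximized only up to a multiplicative accuracy. Their bound gains a term proportional to the accumulated inaccuracy. Our quantity $1-A_t/B_t$ is an inaccuracy in their sense.

**Weighted Acquisition Functions.** *(1) Expected improvement.* Hvarfner et al. (2022) weight the acquisition function by a decaying power of a prior and pay the ratio of the extreme weights. Wei et al. adapt this comparison to the shifted UCB, and our proof starts from their selection inequality. *(2) Unshifted UCB.* Giroux et al. (2026, Theorem 3 and Corollary 6) analyze a bounded multiplier on the raw UCB over a finite domain. They obtain an additive penalty, which is $O(\log N)$ under decaying trust.

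Our per-round estimate (7) is of the same kind as these additive bounds, and we claim no novelty for that principle. We add the treatment of the shift and the passage to a sharp multiplicative constant through square summability. The only earlier proof of the CCGBO theorem that we know is that of Wei et al., and our step-by-step comparison is with it.

## 3 Preliminaries

This section fixes the notation and the benchmark $R_N$.

### 3.1 Bayesian Optimization

**Problem Setting.** Let $\mathcal X\subset\mathbb R^d$ be compact, and let $f:\mathcal X\to\mathbb R$ have a maximizer $\mathbf x^*$. A query at $\mathbf x_t$ returns $f(\mathbf x_t)$ plus independent $\mathcal N(0,\sigma_n^2)$ noise. Its regret is $r_t=f(\mathbf x^*)-f(\mathbf x_t)$.

**Surrogate Model.** The GP has a fixed kernel $k$ and noise variance $\sigma_n^2>0$. Given an initial design, possibly empty, and the first $t-1$ queries, its posterior mean and standard deviation are $\mu_{t-1}$ and $\sigma_{t-1}$.

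**Acquisition Function.** For a positive nondecreasing sequence $\beta_t$, put

$$
U_t(\mathbf x)=\mu_{t-1}(\mathbf x)+\beta_t^{1/2}\sigma_{t-1}(\mathbf x).
$$

Wei et al. call the multiplier $\beta_t$, but quote the GP-UCB bound in the notation of Srinivas et al., where the multiplier is $\beta_t^{1/2}$. We use the latter notation throughout.

### 3.2 The Standard GP-UCB Bound

The maximum information gain is

$$
\gamma_N=\sup_{\mathbf x_1,\dots,\mathbf x_N\in\mathcal X}\tfrac12\log\det(\mathbf I+\sigma_n^{-2}\mathbf K),\qquad \mathbf K=[k(\mathbf x_i,\mathbf x_j)]_{i,j\le N},
$$

where points may repeat. From now on, $R_N$ denotes the bound of Srinivas et al. with its exact constant:

$$
R_N=\sqrt{C_1N\beta_N\gamma_N},\qquad C_1=8/\log(1+\sigma_n^{-2}).
$$

## 4 Counterfactual Credit Guided Bayesian Optimization (CCGBO)

This section recalls the algorithm of Wei et al. The upper bounds use only Section 4.2.

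### 4.1 Computation of Counterfactual Credit

Suppose that $m$ observations are available at round $t$. Let $Z_t$ be the average of the maxima of $K$ posterior sample paths. Observation $i$ receives a likelihood and a credit,

$$
\ell_i=\phi(Z_t;\mu_i,\sigma_i^2+\varepsilon_c),\qquad
\operatorname{credit}_i=0.1+0.9\,\frac{|\{j:\ell_j\le\ell_i\}|-1}{m-1}. \tag{2}
$$

Here $\mu_i,\sigma_i^2$ are the posterior mean and variance at its location, $\phi$ is the Gaussian density, and $\varepsilon_c>0$. Wei et al. rank an increasing affine function of $\ell_i$, which gives the same credits.

The credit field $c_t(\mathbf x)$ averages the credits of the $H$ observations nearest to $\mathbf x$. The largest credit is $1$, so the field is already normalized.

### 4.2 Credit-Weighted Acquisition Function

More generally, let $c_t$ be any field with values in $[c_{\min},c_{\max}]\subset(0,1]$, as in the original proof. For $\lambda\in[0,1]$ and $\tau,M>0$, define

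$$
p_t=\frac{\tau}{1+t/M},\qquad W_t(\mathbf x)=1-\lambda+\lambda c_t(\mathbf x)^{p_t}.
$$

Then $0<A_t\le W_t\le B_t$, where

$$
A_t=1-\lambda+\lambda c_{\min}^{p_t},\qquad B_t=1-\lambda+\lambda c_{\max}^{p_t}.
$$

Let $\mathbf z_t$ minimize $U_t$. CCGBO queries

$$
\mathbf x_t\in\arg\max_{\mathbf x}\;W_t(\mathbf x)\,[U_t(\mathbf x)-U_t(\mathbf z_t)]. \tag{3}
$$

As in the original proof, both extrema are taken over $\mathcal X$ and are attained. We write $R_N^{\rm ccg}=\sum_{t=1}^N r_t$.

## 5 Theoretical Analysis

We state the regret bound, deduce the theorem of Wei et al., and then show that the bound is sharp. All proofs are in the Supplementary Materials. Their separate theorem on the accuracy of $Z_t$ plays no role here.

**Assumption 1** (RKHS regularity). The function $f$ has norm at most $B$ in the reproducing kernel Hilbert space of $k$, and $k(\mathbf x,\mathbf x)\le1$ on $\mathcal X$.

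The original theorem is conditional on a confidence event. We need only its first $N$ rounds:

$$
\mathcal E_N=\bigl\{|f(\mathbf x)-\mu_{t-1}(\mathbf x)|\le\beta_t^{1/2}\sigma_{t-1}(\mathbf x)\ \text{ for all }\mathbf x\in\mathcal X,\ t\le N\bigr\}.
$$

**Theorem 5.1.** *Let $\Lambda=\tau M\log(c_{\max}/c_{\min})$. Under Assumption 1, for every $N\ge1$, on $\mathcal E_N$,*

$$
R_N^{\rm ccg}\le\Bigl(1+\lambda B\sqrt{2\Lambda/\beta_N}\Bigr)R_N. \tag{4}
$$

The proof rewrites (3) as $U_t(\mathbf x_t)\ge(1-\eta_t)U_t(\mathbf x^*)+\eta_tU_t(\mathbf z_t)$, where $\eta_t=1-A_t/B_t$. It then checks that $\sum_t\eta_t^2\le2\lambda^2\Lambda$.

**Corollary 5.2** (The regret theorem of Wei et al.). *Under Assumption 1, the following hold on $\mathcal E_N$.*

*(i) For every $N$,*

$$
R_N^{\rm ccg}\le CR_N=O\bigl(\sqrt{N\gamma_N\beta_N}\bigr),\qquad C=1+\lambda B\sqrt{2\Lambda/\beta_1}.
$$

*The constant $C$ is independent of $N$ and tends to $1$ as $\lambda\to0$ or $c_{\max}/c_{\min}\to1$.*

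*(ii) Inequality (1) holds with the exact constant whenever*

$$
\beta_N\ge\beta^\star:=2\Lambda\Bigl(\frac{\lambda B}{\rho_1-1}\Bigr)^2,
$$

*where $\beta^\star=0$ if $\rho_1=1$. In particular, it holds at every horizon if $\beta_1\ge\beta^\star$.*

*(iii) For every schedule, $R_N^{\rm ccg}\le R_N+2B\lambda\Lambda(1+\log N)$, and (1) holds with the exact constant for all $N$ beyond a deterministic threshold.*

**Remark 1** (Relation to the Original Statement). Wei et al. specify the benchmark in (1) through $O(\cdot)$, and the constants in their proof depend on the credit parameters. Part (i) proves that statement in full, and does so without the factor $\rho_N\ge1$. Part (iii) recovers the additive estimate at the end of their proof, with coefficient exactly one on $R_N$.

**Remark 2** (The Ratio of the Weights). Since $p_t\to0$, we have $B_t/A_t\to1$, and so $\sup_N\rho_N<\infty$. The original statement also identifies $\rho_N$ with $B_1/A_1$. This is correct when $c_{\max}=1$, as in Section 4.1, because then $B_t=1$ and $A_t$ is nondecreasing. It can fail otherwise. For $\lambda=\frac12$, $[c_{\min},c_{\max}]=[\frac14,\frac12]$, $\tau=6$ and $M=1$, we have $B_1/A_1=\frac{72}{65}<\frac{20}{17}=B_2/A_2$.

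The next result shows that the exact-constant form of (1) needs a condition. It uses the actual credits (2), together with the choices $\lambda=\frac12$, $H=5$ and ten initial observations from the original experiments.

**Theorem 5.3.** *Let $\lambda=\frac12$, $H=5$, $[c_{\min},c_{\max}]=[0.1,1]$, $\tau\ge1$ and $4\le N\le\tau M$. There are a three-point domain, a kernel, a noise level and an initial design with the following property. For each $B>0$ there is an $f$ satisfying Assumption 1 such that, if $2B^2\le\beta_t\le4B^2$ for $t\le N$, then with probability at least $1-(N+9)/B^2$ the event $\mathcal E_N$ holds and*

$$
R_N^{\rm ccg}=\frac{BN}{8}>\frac{\sqrt N}{48}\,R_N .
$$

**Remark 3** (Interpretation of the Lower Bound). In our notation, the schedule in Theorem 3 of Srinivas et al. is $\beta_t=2B^2+300\gamma_t\log^3(t/\delta)$. It meets the condition above once $B$ is large.

Since $\rho_N\le2$ for $\lambda=\frac12$, the exact-constant form of (1) fails at $N=\tau M=10^4$. Letting $N=\tau M$ grow shows that no absolute constant repairs it. In this family the factor in (4) is at most $1+\sqrt{\tau M}$, while the true ratio exceeds $\sqrt{\tau M}/48$. The order $\sqrt{\tau M}$ is therefore optimal.

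## 6 Conclusion

We derived the regret guarantee of CCGBO from a convex combination with square-summable coefficients. In the resulting bound, credit weighting costs the same as adding $\lambda B\sqrt{2\Lambda}$ to the confidence multiplier $\beta_N^{1/2}$. This gives the GP-UCB rate with a constant that tends to one as the weighting vanishes. The constant must in general depend on how long the weighting lasts, and not only on the ratio of the extreme weights.

---

# Supplementary Materials

## A Proofs

### A.1 The Classical Variance Bound

**Lemma A.1** (Srinivas et al., 2010). *If $k(\mathbf x,\mathbf x)\le1$ on $\mathcal X$, then for any queries and any $\mathbf x\in\mathcal X$,*

$$
4\sum_{t=1}^N\sigma_{t-1}^2(\mathbf x_t)\le C_1\gamma_N,\qquad 4k(\mathbf x,\mathbf x)\le C_1\gamma_N. \tag{5}
$$

*Proof.* Let $v_t\in[0,1]$ be the GP variance at $\mathbf x_t$ given observations at $\mathbf x_1,\dots,\mathbf x_{t-1}$ alone. Concavity of the logarithm and successive Schur complements give

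$$
\log(1+\sigma_n^{-2})\sum_{t=1}^N v_t\le\sum_{t=1}^N\log(1+\sigma_n^{-2}v_t)=\log\det(\mathbf I+\sigma_n^{-2}\mathbf K)\le2\gamma_N.
$$

Conditioning also on the initial design cannot increase a variance, so $\sigma_{t-1}^2(\mathbf x_t)\le v_t$. For the second claim, take $\mathbf x_1=\mathbf x$, so that $v_1=k(\mathbf x,\mathbf x)$. ∎

### A.2 Regret Bound

*Proof of Theorem 5.1.* Put $\eta_t=1-A_t/B_t\in[0,1)$ and $\Delta=f(\mathbf x^*)-\inf f$. The reproducing property gives $|f(\mathbf x)|\le B\sqrt{k(\mathbf x,\mathbf x)}$, so by (5),

$$
\Delta\le B\sqrt{C_1\gamma_N}. \tag{6}
$$

The shifted UCB is nonnegative, so (3) implies $B_t[U_t(\mathbf x_t)-U_t(\mathbf z_t)]\ge A_t[U_t(\mathbf x^*)-U_t(\mathbf z_t)]$. Divide by $B_t$ and use $U_t\ge f$, which holds on $\mathcal E_N$:

$$
U_t(\mathbf x_t)\ge(1-\eta_t)U_t(\mathbf x^*)+\eta_tU_t(\mathbf z_t)\ge f(\mathbf x^*)-\eta_t\Delta .
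$$

On $\mathcal E_N$ we also have $U_t\le f+2\beta_N^{1/2}\sigma_{t-1}$. Hence

$$
r_t\le2\beta_N^{1/2}\sigma_{t-1}(\mathbf x_t)+\eta_t\Delta. \tag{7}
$$

Since $c_{\max}^{p_t}\le B_t$ and $1-e^{-s}\le\min\{1,s\}$,

$$
\eta_t=\frac{\lambda c_{\max}^{p_t}}{B_t}\bigl(1-e^{-\Lambda/(M+t)}\bigr)\le\lambda\min\{1,\Lambda/t\}. \tag{8}
$$

Thus $\sum_t\eta_t^2\le\lambda^2\int_0^\infty\min\{1,\Lambda/s\}^2\,ds=2\lambda^2\Lambda$. Sum (7) and apply Cauchy–Schwarz, (5) and (6):

$$
R_N^{\rm ccg}\le\sqrt{C_1N\gamma_N}\,\Bigl(\beta_N^{1/2}+\lambda B\sqrt{2\Lambda}\Bigr).
$$

This is (4). ∎

The hypothesis $c_{\max}\le1$ enters only in (8). If $c_{\max}>1$, then $B_t\ge1$, and the same proof gives (4) with $\lambda c_{\max}^{\tau}$ in place of $\lambda$.

*Proof of Corollary 5.2.* Part (i) follows from (4) and $\beta_N\ge\beta_1$.

If $\rho_1=1$, then $\lambda=0$ or $\Lambda=0$, and (4) gives all remaining claims. So let $\rho_1>1$. The condition in (ii) says exactly that the factor in (4) is at most $\rho_1$, and $\rho_1\le\rho_N$.

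For (iii), sum (7) using $\eta_t\le\lambda\Lambda/t$ to get

$$
R_N^{\rm ccg}\le R_N+\Delta\lambda\Lambda(1+\log N).
$$

The additive bound follows from $\Delta\le2B$. By (6), we also have $\Delta\le BR_N/\sqrt{N\beta_1}$. Hence (1) holds once $B\lambda\Lambda(1+\log N)\le(\rho_1-1)\sqrt{N\beta_1}$, which is true for all large $N$. ∎

### A.3 Lower Bound

*Proof of Theorem 5.3.*

**The instance.** Let $u=7/8$, and let $\mathcal X\subset\mathbb R^2$ consist of

$$
\mathbf a=(-u,0),\qquad \mathbf b=(u,2),\qquad \mathbf x^*=(1,0).
$$

Write $g(\mathbf x)$ for the first coordinate. Take prior mean zero, $k(\mathbf x,\mathbf x')=g(\mathbf x)g(\mathbf x')$, $\sigma_n^2=1/N$ and $f=Bg$. Then Assumption 1 holds. The initial design contains five observations at $\mathbf a$ and five at $\mathbf b$.

**The confidence event.** The surrogate is $\theta g$ with $\theta\sim\mathcal N(0,1)$. At round $t$ there are $t+9$ observations $y_i=Bg_i+\varepsilon_i$, where $g_i$ is the first coordinate of the $i$th location. Put $V=\sigma_n^2+\sum_i g_i^2$. The posterior of $\theta$ has mean $\hat\theta=\sum_i g_iy_i/V$ and variance $v=\sigma_n^2/V$. By Cauchy–Schwarz,

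$$
(\hat\theta-B)^2=\frac{\bigl(\sum_i g_i\varepsilon_i-\sigma_n^2B\bigr)^2}{V^2}\le v\Bigl(B^2+\sigma_n^{-2}\sum_i\varepsilon_i^2\Bigr).
$$

Since $\beta_t\ge2B^2$, the event $\mathcal E_N$ holds whenever $\sigma_n^{-2}\sum_{i\le N+9}\varepsilon_i^2\le B^2$. By Markov's inequality, this has probability at least $1-(N+9)/B^2$.

Work on this event and put $h=\sqrt{\beta_tv}$. From $V\ge10u^2>4$, $\sigma_n^2\le\frac14$ and $\beta_t\le4B^2$, we get $h\le B/2$. Therefore $\hat\theta\ge B-h\ge h>0$.

**The credits.** We show by induction that, almost surely, every query up to round $N$ is $\mathbf b$. Suppose this holds before round $t\le N$.

A posterior path $\theta g$ has maximum $\max\{\theta,-u\theta\}$, so $Z_t>0$ almost surely. The posterior variances at $\mathbf a$ and $\mathbf b$ are equal, and the means are $-u\hat\theta$ and $u\hat\theta$. Observations at $\mathbf b$ therefore have strictly larger likelihood. By (2), their credit is $1$, while observations at $\mathbf a$ have credit $0.1+3.6/(t+8)\le\frac12$.

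The point $\mathbf x^*$ is closer to $\mathbf a$ than to $\mathbf b$. With $H=5$, this gives $c_t(\mathbf x^*)\le\frac12$ and $c_t(\mathbf b)=1$. Since $t\le\tau M$, we have $p_t\ge\tau/(1+\tau)\ge\frac12$. Hence

$$
W_t(\mathbf b)=1,\qquad W_t(\mathbf x^*)\le\tfrac12\bigl(1+2^{-1/2}\bigr)<u.
$$

**The query.** The values of $U_t$ at $\mathbf a,\mathbf b,\mathbf x^*$ are $u(h-\hat\theta)$, $u(h+\hat\theta)$ and $h+\hat\theta$, so $\mathbf z_t=\mathbf a$. The objective in (3) is $0$ at $\mathbf a$ and $2u\hat\theta$ at $\mathbf b$. At $\mathbf x^*$ it is

$$
W_t(\mathbf x^*)\bigl[(1+u)\hat\theta+(1-u)h\bigr]\le2\hat\theta\,W_t(\mathbf x^*)<2u\hat\theta .
$$

Thus $\mathbf x_t=\mathbf b$, which completes the induction and gives $R_N^{\rm ccg}=BN/8$.

**The benchmark.** Here $\gamma_N=\frac12\log(1+N^2)\le\log(1+N)$ and $C_1=8/\log(1+N)$. Consequently $R_N\le\sqrt{32B^2N}<6B\sqrt N$, and so $BN/8>(\sqrt N/48)\,R_N$. ∎
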